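# Learning Partitions from Context Without Random Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give short proofs of the main results of Buchholz (NeurIPS 2024), which state that gradient flow clusters the embeddings of $N$ tokens according to a hidden partition. A scalar Chernoff bound and a union bound over signs replace the random matrix analysis of the original proofs. The argument also gives more: order $N^2$ samples suffice instead of $N^2\ln^2(N)$, and slot-wise linear models no longer need a small initialization. We make explicit the restrictions on the weight decay that the original statements need. We also give a short proof that order $N\ln(N)$ samples determine the partition.

## 1 Introduction

Language models represent tokens by learned vectors, and one expects interchangeable tokens to receive similar vectors. This has been proved for minimizers in the large sample limit of a classification task [6], and a quantitative version holds for embeddings with small population prediction loss [9]. It is a separate question whether training on a finite sample produces such embeddings.

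Buchholz [2] answered this question for a model in which the value of a tuple of tokens depends only on their hidden classes. The main results of that paper are Theorem 4, on the stability of the clusters under gradient flow, and Theorem 5, on their formation in slot-wise linear models. The proofs there, the only ones we know, estimate five error terms in the loss gradient. They rely on spectral bounds for co-occurrence matrices, obtained from Poissonization and a matrix concentration inequality and applied through Kronecker products.

Here we instead consider one token at a time and control its sampled contexts in a version of the cut norm [4]. Bounding this norm by a union bound over signs is standard [5, Lemma 4.1], and such bounds have been used for particle systems on random graphs [3, 7]. For the stability theorem we keep the outline of [2]: linearize at the class means, use that the loss decreases, and conclude by continuity. For slot-wise linear models we use an exact expansion in the coordinates of a simplex of maximal volume. This device goes back to Auerbach and is known in learning theory as a barycentric spanner [1].

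Our contributions are the following:

- We derive both main results of [2] from one elementary concentration lemma, with fewer samples.
- We remove the small initialization from [2, Theorem 5], which addresses a question in the conclusion of that paper.
- We give a short proof of the identifiability result [2, Theorem 1]. It is independent of the other proofs.

**Notation.** Let $[N]=\{1,\dots,N\}$. The symbol $|\cdot|$ stands for cardinality or Euclidean norm, and $D^+$ is the right derivative in time. For a symmetric matrix, $H\succeq\kappa$ means that all eigenvalues are at least $\kappa$. Constants in $O(\cdot)$ depend only on the parameters $I,D,M$ introduced below.

## 2 Setting and Motivation

We use the model of [2], a noiseless and partially observed tensor block model [8]. There are $I$ slots with $N\ge2$ tokens each. Token $n$ of slot $i$ has a hidden class $\Pi_i(n)\in[K]$. A tuple $\boldsymbol m\in[N]^I$ has the class pattern
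$$\Pi(\boldsymbol m)=(\Pi_1(m_1),\dots,\Pi_I(m_I))$$
and the value $g(\Pi(\boldsymbol m))$, where $g:[K]^I\to\mathbb R$.

We observe $S\ge3$ independent uniform tuples $\boldsymbol m^1,\dots,\boldsymbol m^S$ together with their values. Thus the class of a token must be inferred from contexts whose classes are also unknown.

## 3 Information-Theoretic Analysis

We say that $g$ *separates classes* if, for every slot and any two distinct classes of that slot, some choice of classes in the other slots gives them different values of $g$.

**Theorem 1.** *Fix $I$ and $K$. Let $g$ separate classes, and let the labels $\Pi_i(n)$ be independent and uniform. Suppose $S\ge2(2K)^{I-1}N\ln N$. Then the data determine $\Pi$ and $g$, up to permuting the labels in each slot, with probability tending to $1$ as $N\to\infty$, uniformly in $g$ and $S$.*

This contains [2, Theorem 1], which assumes $S\ge2^{2I+3}IK^IN\ln N$. The proof is in Appendix A.

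## 4 Analysis of Gradient Descent Dynamics

**Setting.** Each token has an embedding $v(i,n)\in\mathbb R^D$. Write $\boldsymbol v(\boldsymbol m)=(v(j,m_j))_{j\in[I]}$, and let $\bar{\boldsymbol v}$ be the vector of all embeddings. Given a $C^3$ function $\hat f:(\mathbb R^D)^I\to\mathbb R$, put $\ell_{\boldsymbol k}=\frac12(\hat f-g(\boldsymbol k))^2$. For $\lambda\ge0$ we study the gradient flow of
$$\hat{\mathcal R}^\lambda=\frac NS\sum_{s=1}^S\ell_{\Pi(\boldsymbol m^s)}(\boldsymbol v(\boldsymbol m^s))+\frac\lambda2|\bar{\boldsymbol v}|^2.$$

Let $w(i,k)$ be the mean embedding of class $k$ in slot $i$. Set $\boldsymbol w(\boldsymbol k)=(w(j,k_j))_{j\in[I]}$ and $\delta(i,n)=v(i,n)-w(i,\Pi_i(n))$. We track the cluster radius and the residual,
$$\Delta=\max_{i,n}|\delta(i,n)|,\qquad r=\max_{\boldsymbol k}|\hat f(\boldsymbol w(\boldsymbol k))-g(\boldsymbol k)|,$$
which are called $\delta_{\max}$ and $r_{\max}$ in [2]. The gradient in slot $i$ is denoted by $\nabla_i$.

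**Assumptions.** The following are the four assumptions of [2], with the constant $M$ renamed.

**Assumption 1.** *Every class has between $N/(2K)$ and $2N/K$ tokens. In particular, $K\le N$.*

**Assumption 2.** *The set $\Omega\subset\mathbb R^D$ is convex, $|g|\le M$, and $\hat f$ and its partial derivatives up to order three are bounded by $M$ on $\Omega^I$.*

**Assumption 3.** *There is $\omega_0>0$ such that any class means with $r\le1$ satisfy, for all $i$ and $k$,*
$$\sum_{\boldsymbol k:\,k_i=k}\nabla_i\hat f(\boldsymbol w(\boldsymbol k))\,\nabla_i\hat f(\boldsymbol w(\boldsymbol k))^\top\succeq\omega_0.$$

**Assumption 4.** *There is a convex set $\Omega_0$ that contains all class means whenever $r\le1$.*

**Results.** The first result corresponds to [2, Theorem 4].

**Theorem 2.** *Let Assumptions 1–4 hold with $\Omega=\Omega_0+B_2(0)$. There are $c,C>0$, depending only on $I,D,M,\omega_0$, such that for*
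$$S\ge C\max\left(K^{2I-2}N^2,\ K^{3I-3}N\ln N\right)\tag{1}$$
*the following holds with probability at least $1-1/S$. For every initialization with*
$$\alpha:=\max\left(\Delta(0),\ r(0),\ \sqrt{\lambda/N}\,|\bar{\boldsymbol v}(0)|\right)\le cK^{1-3I/2},\tag{2}$$
*the flow exists for all time, $R:=\limsup_{t\to\infty}r(t)\le1$, and*
$$\limsup_{t\to\infty}\Delta(t)\le CK^{3(I-1)/2}\sqrt{\frac{N\ln S}{S}}\;R.$$
*In particular, $r(t)\to0$ implies $\Delta(t)\to0$.*

For comparison, [2] requires at least order $K^{3I}N^2\ln^2N$ samples and initial errors of order $K^{-3I/2}$, and its conclusion has the factor $K^{3I/2}$. The last entry in (2) vanishes for $\lambda=0$. For $\lambda>0$ the original statement needs a restriction of this kind, as Example 1 below shows.

We call $\hat f$ *slot-wise linear* if it is affine in each slot when the other slots are fixed. The second result corresponds to [2, Theorem 5].

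**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\hat f$ be slot-wise linear, and let $\lambda>0$. There is $C$, depending only on $I,D,M$, such that for*
$$S\ge\frac{CN^2}{\lambda^2}\quad\text{and}\quad\frac S{\ln S}\ge CK^{I-1}N\max(1,\lambda^{-2})\tag{3}$$
*the following holds with probability at least $1-1/S$. Every trajectory whose embeddings stay in $\Omega$ satisfies, for all $t\ge0$,*
$$\Delta(t)\le\max\left(\Delta(0)e^{-\lambda t/4},\ \frac{CK^{(I-1)/2}}\lambda\sqrt{\frac{N\ln S}S}\right).$$

The original theorem also assumes that the embeddings stay in $\Omega$. It has the rate $\lambda/8$ and additionally requires every initial embedding to have norm at most a small multiple of $\lambda$.

*Remark 1.* Since $S/\ln S$ is increasing for $S\ge3$,
$$a\ge3\ \text{ and }\ S\ge2a\ln a\quad\Longrightarrow\quad S/\ln S\ge a.\tag{4}$$
Put $x=N/\lambda$. The hypothesis of [2, Theorem 5] includes $S\ge C_2K^{I-1}x^2\ln^2x$. If $\lambda\le\sqrt N$, then $x^2\ge N\ge\max(2,K)$, so the last expression in (3) is at most $CK^{I-1}x^2\le Cx^{2I}$. By (4), that hypothesis therefore implies (3) when $C_2$ is large. This range includes $\lambda\le1$, the range covered by the proof in [2] (see its Theorem 8).

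**Proof idea and overview.** Fix a token $(i,n)$. For a function $h$ on $[N]^I$, define its empirical and population averages over the contexts of this token:
$$\hat\mu(h)=\frac NS\sum_{s:\,m_i^s=n}h(\boldsymbol m^s),\qquad\mu(h)=\frac1{N^{I-1}}\sum_{\boldsymbol m:\,m_i=n}h(\boldsymbol m).$$
The flow then reads
$$\dot v(i,n)=-\hat\mu(G)-\lambda v(i,n),\qquad G(\boldsymbol m)=\nabla_i\ell_{\Pi(\boldsymbol m)}(\boldsymbol v(\boldsymbol m)).\tag{5}$$
With $\mu$ in place of $\hat\mu$, all tokens of a class would follow the same contracting vector field. So we only need to bound the cost of this replacement.

A *test function* is a product
$$h(\boldsymbol m)=\phi(\Pi(\boldsymbol m))\prod_{j=1}^Iu_j(m_j),\qquad\phi:[K]^I\to[-1,1],\quad u_j:[N]\to[-1,1].$$
It is a *class function* if all $u_j$ are identically $1$. Put
$$\eta=\sqrt{\frac{K^{I-1}N\ln S}S},\qquad\varepsilon=\eta+\frac N{\sqrt S}.$$

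**Lemma 1.** *Suppose $\eta\le1/(6I)$. With probability at least $1-1/S$, simultaneously for all tokens,*
$$|\hat\mu(h)-\mu(h)|\le\begin{cases}6\eta&\text{for all class functions }h,\\6I\varepsilon&\text{for all test functions }h.\end{cases}$$
*In particular, $\hat\mu(1)\le2$.*

This lemma is the only probabilistic input to Theorems 2 and 3. It is uniform in $h$, so we may apply it to functions built from the current embeddings.

**Discussion of assumptions.** Theorems 4 and 5 of [2] are printed without an upper bound on $\lambda$, but neither holds for all $\lambda$.

**Example 1.** Take $I=K=D=1$, $\hat f(x)=x$ and $g=2$. All assumptions hold with $\omega_0=1$ and $\Omega_0=[1,3]$.

First let $\lambda=4$ and start all embeddings at $2$, so that $\Delta(0)=r(0)=0$. Let $b_n$ be the value of $\hat\mu(1)$ for token $n$. Then $v(1,n)\to2b_n/(b_n+4)\le b_n/2$. The $b_n$ have mean $1$, so $R\ge3/2$ for every dataset.

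Next let $\lambda=N$ and start at $0$. The sample condition in [2, Theorem 5] then permits $S=1$, and its conclusion becomes $\Delta\equiv0$. However, exactly one token moves.

The proof of [2, Theorem 4] uses, in its inequality (165), that the *unregularized* loss does not increase. This is automatic for $\lambda=0$. Whenever it holds, our proof applies for any $\lambda\geq 0$ with the last entry of (2) deleted.

## 5 Conclusion

We have shown that the clustering theorems of [2] follow from one estimate on the contexts of a single token. For fixed $I$ and $K$, the sample size $N^2$ comes from a count: each token has about $S/N$ contexts, and we test them against $2^{O(N)}$ sign patterns. Whether order $N\ln N$ samples suffice for the dynamics is not settled by this argument.

# Supplementary Material

Appendix A proves Theorem 1. Appendix B deduces Theorems 2 and 3 from Lemma 1, which is proved in Appendix C. No result from the references is used.

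## A Proof of the Information-Theoretic Result

The final union bound follows [2]. The first part of the proof replaces the case analysis by partition distance used there.

*Proof of Theorem 1.* With probability tending to $1$, every class has at least $3N/(4K)$ tokens. Fix such a $\Pi$ and put $\gamma=1/(4K^2)$. Except with probability $2^{IN}e^{-\gamma^IS}\to0$, every box $A_1\times\dots\times A_I$ with all $|A_i|\ge\gamma N$ contains a sample. Assume this, and let $(\Pi',g')$ fit the data.

In slot $i$, *link* $k$ to $k'$ if at least $\gamma N$ tokens have $\Pi_i=k$ and $\Pi_i'=k'$. Every $k$ has a link, by the pigeonhole principle. If $k_i$ is linked to $k_i'$ in every slot, a sample in the corresponding box shows that $g(\boldsymbol k)=g'(\boldsymbol k')$. Since $g$ separates classes, two classes of a slot cannot be linked to the same label. Hence the links form a bijection of $[K]$.

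Relabel so that these bijections are the identity. Then $g'=g$, and every class contains at least $3N/(4K)-K\gamma N=N/(2K)$ correctly labelled tokens.

Now fix any $\Pi'$ with this last property that mislabels exactly $d\ge1$ tokens. By separation, each mislabelled token lies in at least $(N/(2K))^{I-1}$ tuples on which $g\circ\Pi'\ne g\circ\Pi$ and whose other entries are correctly labelled. These $d$ sets of tuples are disjoint. The samples miss all of them with probability at most
$$\exp\left(-\frac{dS}{N(2K)^{I-1}}\right)\le N^{-2d}.$$
There are at most $(INK)^d$ such maps $\Pi'$, and $\sum_{d\ge1}(IK/N)^d\to0$. $\square$

## B Proofs of the Main Results

We use Gronwall's inequality in the following form. If $y$ is continuous and $D^+y\le-\kappa(y-\beta)$ on $[t_0,t]$, then
$$y(t)\le\beta+(y(t_0)-\beta)e^{-\kappa(t-t_0)}.\tag{6}$$

**Lemma 2.** *Suppose that at some time every token satisfies*
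$$\dot v(i,n)=b_{i,k}-H_{i,k}\delta(i,n)+e(i,n),\qquad k=\Pi_i(n),$$
*with $H_{i,k}\succeq\kappa$ and $|e(i,n)|\le\sigma$. Then $D^+\Delta\le-\kappa\Delta+2\sigma$ at that time.*

*Proof.* Subtracting the class average gives $|\dot\delta(i,n)+H_{i,k}\delta(i,n)|\le2\sigma$. Hence $D^+|\delta(i,n)|\le-\kappa|\delta(i,n)|+2\sigma$, including when $\delta(i,n)=0$. The right derivative of a finite maximum equals that of one of the functions attaining it. $\square$

Both proofs below take place on the event of Lemma 1. In formulas involving a tuple $\boldsymbol m$, we write $\boldsymbol k=\Pi(\boldsymbol m)$.

*Proof of Theorem 2.* We may assume $\omega_0\le1$. Let $A\ge1$, depending only on $I,D,M$, be large enough for (8) and (9) below. Put
$$\kappa=\tfrac12\omega_0(2K)^{1-I},\qquad\rho=\frac\kappa{3A}.$$
By (1), (2), (4) and $K\le N$, we can choose $c$ and $C$ so that
$$\eta\le\varepsilon\le\frac\rho{6IA},\qquad AK^{I/2}\alpha\le\frac\rho4.\tag{7}$$
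In particular, Lemma 1 applies. In the first two steps we consider a time at which $r,\Delta\le1$. By Assumption 4, all embeddings and class means then lie in $\Omega$.

*Step 1: the radius.* Taylor's formula gives
$$G(\boldsymbol m)=\nabla_i\ell_{\boldsymbol k}(\boldsymbol w(\boldsymbol k))+\sum_{j=1}^I\nabla_j\nabla_i\ell_{\boldsymbol k}(\boldsymbol w(\boldsymbol k))\,\delta(j,m_j)+O(\Delta^2).$$
Each coordinate of the first term is $O(r)$ times a class function. Each coordinate of the sum is a combination of $ID$ test functions with coefficients $O(\Delta)$. By Lemma 1, replacing $\hat\mu$ by $\mu$ in these terms costs $O(\eta r+\varepsilon\Delta)$. The remainder contributes $O(\Delta^2)$ because $\hat\mu(1)\le2$.

Under $\mu$, the terms with $j\ne i$ vanish: given $\boldsymbol k$, the token $m_j$ is uniform in its class, where $\delta$ has mean zero. Thus, with $k=\Pi_i(n)$,
$$\hat\mu(G)=b_{i,k}+H_{i,k}\delta(i,n)+O(\eta r+\varepsilon\Delta+\Delta^2),$$
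where $b_{i,k}$ depends on the token only through its slot and class, and
$$H_{i,k}=\sum_{\boldsymbol k:\,k_i=k}p(\boldsymbol k)\Big[\nabla_i\hat f\,\nabla_i\hat f^\top+(\hat f-g(\boldsymbol k))\nabla_i^2\hat f\Big](\boldsymbol w(\boldsymbol k)).$$
Here $p(\boldsymbol k)$ is the $\mu$-probability of the pattern $\boldsymbol k$. It is at least $(2K)^{1-I}$ by Assumption 1, so Assumption 3 gives $H_{i,k}\succeq2\kappa-O(r)$. The term $\lambda v(i,n)$ in (5) only adds $\lambda w(i,k)$ to $b_{i,k}$ and $\lambda\,\mathrm{Id}$ to $H_{i,k}$. Lemma 2 therefore yields
$$D^+\Delta\le-\big(2\kappa-A(r+\varepsilon+\Delta)\big)\Delta+A\eta r.\tag{8}$$

*Step 2: the residual.* The mean squared error on the sample is at most $2\hat{\mathcal R}^\lambda/N$. This quantity does not increase along the flow and is initially $O(\alpha^2)$.

Choose $\boldsymbol k$ attaining the maximum in $r$. Every sample with this pattern has error at least $r-O(\Delta)$. The indicator of the pattern is a class function. So for each token of class $k_1$ in slot $1$, its $\hat\mu$-average is at least $(2K)^{1-I}-6\eta\ge\frac12(2K)^{1-I}$. Summing over these tokens shows that at least a fraction $\frac12(2K)^{-I}$ of the samples have pattern $\boldsymbol k$. Comparison with the mean squared error gives
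$$r\le A\Delta+AK^{I/2}\alpha.\tag{9}$$

*Step 3: both stay small.* Let $[0,T)$ be the maximal interval on which the flow exists and $r,\Delta<\rho$. It is nonempty by (7). On this interval, (8) gives
$$D^+\Delta\le-\kappa\Delta+A\eta r\le-\kappa(\Delta-\eta/3).\tag{10}$$
By (6) and (7), $\Delta\le\max(\alpha,\eta)\le\rho/(4A)$. Then (9) gives $r\le\rho/2$, so neither quantity can reach $\rho$. Moreover, $|\dot v(i,n)|\le O(1)+\lambda|v(i,n)|$ excludes blow-up. Hence $T=\infty$ and $R\le\rho/2\le1$.

For any $R'>R$ we eventually have $r\le R'$. The first inequality in (10), together with (6), gives $\limsup\Delta\le A\eta R'/\kappa$. Letting $R'\downarrow R$ and inserting $\eta$ and $\kappa$ proves the claim. $\square$

*Proof of Theorem 3.* For large $C$, condition (3) gives $\eta\le1/(6I)$, so Lemma 1 applies. Fix a time.

*Step 1: an exact expansion.* Suppose the embeddings of class $k$ in slot $j$ span an affine space of dimension $d\le D$. Among them, choose $z_0(j,k),\dots,z_d(j,k)$ spanning a simplex of maximal $d$-volume. Every embedding of the class has barycentric coordinates
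$$v(j,n)=\sum_lu_l(j,n)\,z_l(j,k),\qquad\sum_lu_l(j,n)=1.$$
By Cramer's rule, replacing $z_l$ by $v(j,n)$ multiplies the volume by $|u_l(j,n)|$. Hence $|u_l(j,n)|\le1$. (For $d=0$, simply $u_0=1$.) Add copies of $z_0$ with coefficient zero, so that $l$ always ranges over $\{0,\dots,D\}$.

For $a\in\{0,\dots,D\}^I$, put $\boldsymbol z_a(\boldsymbol k)=(z_{a_j}(j,k_j))_{j\in[I]}$ and $U_a(\boldsymbol m)=\prod_ju_{a_j}(j,m_j)$. Every function $F$ that is affine in each slot satisfies
$$F(\boldsymbol v(\boldsymbol m))=\sum_aU_a(\boldsymbol m)F(\boldsymbol z_a(\boldsymbol k)).$$
Applying this to $1$, to $\hat f-g(\boldsymbol k)$ and to $\nabla_i\hat f$, we obtain
$$G(\boldsymbol m)=\nabla_i\ell_{\boldsymbol k}(\boldsymbol w(\boldsymbol k))+\sum_{a,a'}\phi_{aa'}(\boldsymbol k)\,U_a(\boldsymbol m)U_{a'}(\boldsymbol m),$$
where
$$\phi_{aa'}(\boldsymbol k)=\big(\hat f(\boldsymbol z_a(\boldsymbol k))-g(\boldsymbol k)\big)\nabla_i\hat f(\boldsymbol z_{a'}(\boldsymbol k))-\nabla_i\ell_{\boldsymbol k}(\boldsymbol w(\boldsymbol k)).$$
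Each vertex lies in $\Omega$ and within distance $\Delta$ of its class mean. Thus $\phi_{aa'}=O(\Delta)$ by Assumption 2. Coordinatewise, $G$ is therefore $O(1)$ times a class function plus $O(1)$ test functions with coefficients $O(\Delta)$. Lemma 1 gives
$$\hat\mu(G)=\mu(G)+O(\eta+\varepsilon\Delta).$$

*Step 2: contraction.* Write $\hat f(\boldsymbol v(\boldsymbol m))=q^\top v(i,n)+q_0$, where $q$ and $q_0$ depend only on the entries $m_j$ with $j\ne i$. Then
$$\mu(G)=\mu(qq^\top)\,v(i,n)+\mu\big((q_0-g(\boldsymbol k))q\big).$$
The two averages on the right are the same for all tokens of a class, and $\mu(qq^\top)\succeq0$. By (5) and Lemma 2, there is $A=O(1)$ with
$$D^+\Delta\le-\lambda\Delta+A(\eta+\varepsilon\Delta).$$
For large $C$, condition (3) gives $A\varepsilon\le\lambda/2$. Put $\tau=e^{-\lambda t/4}$ and $y=\max(\Delta(0)\tau,\,4A\eta/\lambda)$. Then (6) yields
$$\Delta(t)\le\Delta(0)\tau^2+\frac{2A\eta}\lambda(1-\tau^2)\le y\left(\tau+\frac{1-\tau^2}2\right)\le y.\qquad\square$$

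## C Concentration of Datapoint Statistics

*Proof of Lemma 1.* Fix a token $(i,n)$, a function $h$ with $|h|\le1$, and $\theta\in(0,1]$. For a uniform tuple $\boldsymbol m$, the variable $Y=h(\boldsymbol m)\mathbf 1_{m_i=n}$ has $\mathbb EY=\mu(h)/N$ and $\mathbb EY^2\le1/N$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{\theta Y}\le\exp\left(\frac{\theta\mu(h)+\theta^2}N\right).$$
The quantity $(S/N)\hat\mu(h)$ is a sum of $S$ independent copies of $Y$. Markov's inequality therefore gives
$$\mathbb P\big(\hat\mu(h)-\mu(h)>3\theta\big)\le e^{-2\theta^2S/N}.\tag{11}$$

For a test function, $\hat\mu(h)-\mu(h)$ is linear in each of $\phi,u_1,\dots,u_I$ separately. Its maximum is thus attained when they all take values in $\{-1,1\}$. Replacing $\phi$ by $-\phi$ shows that this maximum is also the largest absolute value. The same holds for class functions. Only the $K^{I-1}$ values of $\phi$ with $k_i=\Pi_i(n)$ matter.

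For class functions, take $\theta=2\eta$ in (11). The union bound gives a failure probability of at most
$$2^{K^{I-1}}\exp(-8K^{I-1}\ln S)\le S^{-7}.$$
When this estimate holds, $\hat\mu(1)\le1+6\eta\le2$.

For test functions, take $\theta=2I\varepsilon$. If $\theta>1$, the claim already follows from $|\hat\mu(h)-\mu(h)|\le\hat\mu(1)+1\le3$. Otherwise we use $\varepsilon^2S/N\ge K^{I-1}\ln S+N$ to bound the failure probability by
$$2^{K^{I-1}+IN}\exp\big(-8I^2(K^{I-1}\ln S+N)\big)\le S^{-7}.$$

Finally, $\eta\le1/(6I)$ implies $S\ge36I^2N$. The total failure probability over the $IN$ tokens is therefore at most $2INS^{-7}\le1/S$. $\square$
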